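\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bL}{\bar L}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title[A short proof of a corrected convergence theorem]{A Short Proof of a Corrected Convergence Theorem for a Stochastic Implicit Proximal Point Algorithm for Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 65K05, 90C47; Secondary 90C15}
\keywords{minimax problem; stochastic proximal point method; linear convergence; counterexample}

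\begin{abstract}
This paper revisits the linear convergence theorem of Zhu, Wang and Dai for a variance-reduced implicit proximal point method for linearly constrained minimax problems. The theorem is false as stated: the iterates diverge on a quadratic problem in two variables that meets all of its hypotheses. We prove two corrected versions for the same algorithm, with no new assumption on the problem. The first restricts the step size and gives q-linear convergence in expectation of the iterates and multipliers together. The second recovers the original conclusion in full when the step size is small and the inner loop is long. Both follow from one inequality with a short, elementary proof. Examples show that the first version's changes to the step size, the rate and the error measure cannot be avoided.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setting}
Minimax problems with linear constraints model attacks on network flows and constrained regression \cite{DWZ,THZ}. We are concerned with
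\begin{equation}\label{eq:problem}
\begin{aligned}
&\min_{x\in\R^n}\max_{y\in\R^p}\quad \varphi(x)+g(x)+f(x,y)-h(y)-\psi(y)\\
&\text{subject to}\quad Ax+By+c=0.
\end{aligned}
\end{equation}
Here $g,f,h$ are the averages of smooth functions $g_i,f_i,h_i$, $i=1,\dots,N$, and $\varphi,\psi$ are proper, closed and convex.

Zhu, Wang and Dai \cite{ZWD} introduced the algorithm SNmMSPP for \eqref{eq:problem}. It uses a step size $\alpha$, batches of size $b$, inner loops of length $m$, and relative tolerances $\delta_s\to0$. Let $\tilde z^s=(\tilde x^s,\tilde y^s)$ and $\tilde\lambda^s$ be its outer iterates and multipliers. Let $\mu$ be the modulus of strong convexity--concavity, and let $\bL_x,\bL_y$ be the Lipschitz constants of the component gradients. Their main result \cite[Theorem~5.3]{ZWD} imposes the step size condition
\begin{equation}\label{eq:oldstep}
\alpha\max\bigl\{\bL_x+\gamma(2\bL_x+\bL_y),\ \bL_y+\gamma(2\bL_y+\bL_x)\bigr\}<1,
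\end{equation}
where $\gamma:=\sqrt{m(m-1)/(2b)}$. Under the assumptions recalled in Sections~\ref{sec:method} and~\ref{sec:conv}, it asserts that
\begin{equation}\label{eq:claim}
\E\|\tilde z^{s+1}-z^*\|^2\le\Bigl(\frac1{1+2\alpha\mu}+O(\delta_s)\Bigr)\E\|\tilde z^s-z^*\|^2\qquad(s\to\infty),
\end{equation}
where $z^*$ is the solution, and that $\tilde\lambda^s$ converges r-linearly in expectation.

\emph{This statement is false, so it has no proof at its stated strength.} Consider $\min_x\max_y\frac12(x^2-y^2)$ subject to $12y=0$, with $m=1$ and $\alpha=3/16$. The algorithm generates the sequence
\[
(x^k,y^k,\lambda^k)=(-2)^k(0,2,-3),
\]
although every hypothesis holds (Section~\ref{sec:div}). Our aim is therefore a simple proof of a correct statement that stays close to the original.

\subsection{Related work}
Duality and deterministic algorithms for coupled linear constraints are studied in \cite{DWZ,THZ}. SNmMSPP is modelled on the minimization method of Milzarek, Schaipp and Ulbrich \cite{MSU}. Other variance-reduced proximal point methods appear in \cite{KJ,TASV}. Sadiev, Condat and Richt\'arik \cite{SCR} gave a short analysis for strongly monotone inclusions with exact resolvents. It does not cover SNmMSPP, whose steps are alternating and inexact and whose Lagrangian is only linear in the multiplier. We know of no other proof or correction of \cite[Theorem~5.3]{ZWD}.

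Our argument combines known ideas. Measuring the error of a proximal step by its residual goes back to Rockafellar \cite{R}. Balamurugan and Bach \cite{BB} analysed variance reduction for saddle points through monotonicity, with steps of order $\mu/L^2$; Theorem~\ref{thm:long} uses their long-loop argument. The cancellation of the multiplier term, with a step of order $\mu/\|B\|^2$, appears in the deterministic analysis of Alghunaim and Sayed \cite{AS}. The treatment of the centred noise is standard (see, e.g., \cite{JNT}), and the summation \eqref{eq:sum} is also used in \cite{ZWD}.

\subsection{Contributions}
The paper makes three contributions.

Firstly, we reduce the analysis to one inequality, Proposition~\ref{prop:step}. The implicit evaluation, the alternation and the inexact solves are absorbed into a single error vector, which is bounded by Lipschitz continuity alone. The separate estimates for $x$ and $y$, the sampled function values and the auxiliary exact iterates of \cite{ZWD} are not needed. No result of that paper is used.

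Secondly, we deduce two corrected theorems. Theorem~\ref{thm:main} holds for all $m$ and $b$. It adds a step size restriction of order $\mu/(\|B\|^2+\bL_x^2+\bL_y^2)$, includes the multiplier in the error, and has a different contraction factor. Theorem~\ref{thm:long} keeps the entire conclusion of \cite{ZWD} and replaces only the parameter condition \eqref{eq:oldstep}. Both allow nonsmooth regularizers, inexact subproblems, and sampling with or without replacement.

Finally, we locate an invalid step in \cite{ZWD} and show that the three changes in Theorem~\ref{thm:main} are needed. For $m=1$, its step size restriction is optimal in the worst case up to an absolute constant, and its factor is optimal to first order in $\alpha$.

\subsection{Organization}
Section~\ref{sec:method} recalls the method and bounds its variance. Section~\ref{sec:inexact} bounds the remaining error. Section~\ref{sec:conv} proves the two theorems, and Section~\ref{sec:examples} gives the counterexamples.

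\subsection{Preliminaries}
We use the Euclidean norm and the induced matrix norm. For a proper closed convex function $\varphi$, the map $\prox_{\alpha\varphi}$ is nonexpansive, and
\begin{equation}\label{eq:prox}
x=\prox_{\alpha\varphi}(a)\iff (a-x)/\alpha\in\partial\varphi(x).
\end{equation}
We write $z=(x,y)$ and $w=(x,y,\lambda)$. The two blocks of a vector $u\in\R^n\times\R^p$ are $u^x$ and $u^y$.

\section{The Stochastic Proximal Point Method}\label{sec:method}

\subsection{Assumptions}
Define
\begin{align*}
L(x,y,\lambda)&:=\varphi(x)+g(x)+f(x,y)-h(y)-\psi(y)+\langle\lambda,Ax+By+c\rangle,\\
F_i(z)&:=\bigl(\nabla g_i(x)+\nabla_xf_i(x,y),\ \nabla h_i(y)-\nabla_yf_i(x,y)\bigr).
\end{align*}
Let $F$ be the average of all the $F_i$, and $F_\cS$ their average over a batch $\cS$.

\begin{assump}\label{ass:basic}
The problem has the following properties.
\begin{enumerate}
\item[(A1)] For each $i$, the functions $g_i+f_i(\cdot,y)$ and $h_i-f_i(x,\cdot)$ are strongly convex, $F_i^x$ is $\bL_x$-Lipschitz, and $F_i^y$ is $\bL_y$-Lipschitz. The function $L$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, where $\mu>0$.
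\item[(A2)] There is $w^*=(x^*,y^*,\lambda^*)$, with $x^*\in\dom\varphi$ and $y^*\in\dom\psi$, such that
\[
L(x^*,y,\lambda^*)\le L(x^*,y^*,\lambda^*)\le L(x,y^*,\lambda)\quad\text{for all }x,y,\lambda.
\]
\end{enumerate}
\end{assump}

These follow from the hypotheses of \cite[Theorem~5.3]{ZWD}, where $\bL_x,\bL_y,\mu$ are called $\bL_{\phi,x},\bL_{\phi,y},\mu_{\min}$. That theorem also assumes convexity of $g_i,h_i$, convexity--concavity of $f_i$, and regularity of certain conjugate functions. We do not need these conditions. Each $F_i$, and hence $F$, is Lipschitz with constant
\[
\bL:=(\bL_x^2+\bL_y^2)^{1/2}.
\]

\begin{lem}\label{lem:saddle}
Let Assumption~\ref{ass:basic} hold.
\begin{enumerate}
\item[(i)] If $x\in\dom\varphi$, then $A(x-x^*)=0$ and $Ax+By+c=B(y-y^*)$.
\item[(ii)] If $t\in F(z)+(A^\top\lambda^*,-B^\top\lambda^*)+\partial\varphi(x)\times\partial\psi(y)$, then
\[
\langle t,z-z^*\rangle\ge\mu\|z-z^*\|^2.
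\]
\end{enumerate}
\end{lem}

\begin{proof}
For $x\in\dom\varphi$, the affine function $L(x,y^*,\cdot)$ is bounded below by (A2). Hence $Ax+By^*+c=0$, which gives (i). In (ii), $t^x$ is a subgradient of $L(\cdot,y,\lambda^*)$ at $x$, and $t^y$ is a subgradient of $-L(x,\cdot,\lambda^*)$ at $y$. Adding the two strong convexity inequalities gives
\[
\langle t,z-z^*\rangle\ge L(x,y^*,\lambda^*)-L(x^*,y,\lambda^*)+\tfrac\mu2\|z-z^*\|^2.
\]
The difference of Lagrangians is $\mu$-strongly convex in $z$ and attains its minimum $0$ at $z^*$. It is therefore at least $\frac\mu2\|z-z^*\|^2$.
\end{proof}

Part (i) shows that (A2), which we have taken unchanged from \cite{ZWD}, is restrictive. Remark~\ref{rem:coupled} treats a weaker condition that allows the constraint to couple $x$ and $y$.

\subsection{Algorithm framework}
Outer iteration $s$ starts from $w^0=\tilde w^s$. For $k=0,\dots,m-1$, it draws a batch $\cS_k=(i_1,\dots,i_b)$ uniformly, with or without replacement, and independently of the past. With $v:=F(z^0)-F_{\cS_k}(z^0)$, it computes
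\begin{equation}\label{eq:alg}
\left\{
\begin{aligned}
y^{k+1}&=\prox_{\alpha\psi}\bigl(y^k-\alpha(\xi^y+v^y-B^\top\lambda^k)\bigr),\\
x^{k+1}&=\prox_{\alpha\varphi}\bigl(x^k-\alpha(\xi^x+v^x+A^\top\lambda^k)\bigr),\\
\lambda^{k+1}&=\lambda^k-\alpha(Ax^{k+1}+By^{k+1}+c).
\end{aligned}\right.
\end{equation}
Here
\[
\xi^y=\frac1b\sum_{j=1}^bF^y_{i_j}(x^k,\hat y_j),\qquad
\xi^x=\frac1b\sum_{j=1}^bF^x_{i_j}(\hat x_j,y^{k+1}),
\]
and the subproblem solver supplies points $\hat y_j,\hat x_j$ with
\begin{equation}\label{eq:stop}
\sum_{j=1}^b\|\hat y_j-y^{k+1}\|^2\le\varepsilon_k^2,\qquad
\sum_{j=1}^b\|\hat x_j-x^{k+1}\|^2\le\varepsilon_k^2.
\end{equation}
The next outer iterate is $\tilde w^{s+1}=w^m$.

This is \cite[Algorithm~2.1]{ZWD} after a change of variables. There the unknowns of the $y$-subproblem are the gradients $\xi_j=F^y_{i_j}(x^k,\hat y_j)$. Equivalently, $\hat y_j=\nabla\phi_j^*(\xi_j)$, where $\phi_j^*$ is the conjugate of $h_{i_j}-f_{i_j}(x^k,\cdot)$. The semismooth Newton solver stops when the vector $(\nabla\phi_j^*(\xi_j)-y^{k+1})_{j\le b}$ has norm at most $\varepsilon_k$, which is \eqref{eq:stop}. The same applies to $x$.

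The starting point and the solver are deterministic. Each iterate thus takes finitely many values, and all expectations below are finite.

\subsection{Bound of variance}
Let $\E_k$ denote expectation conditional on the batches drawn before $\cS_k$. The sampling error at $z^k$ is
\[
\eta^k:=F_{\cS_k}(z^k)+v-F(z^k).
\]

\begin{lem}\label{lem:var}
Under \textup{(A1)}, $\E_k\eta^k=0$ and $\E_k\|\eta^k\|^2\le\bL^2\|z^k-z^0\|^2/b$.
\end{lem}

\begin{proof}
Let $a_1,\dots,a_N$ be the vectors $F_i(z^k)-F_i(z^0)$ with their mean subtracted. Then $\eta^k=\frac1b\sum_ja_{i_j}$, with $\E_ka_{i_j}=0$ and $\E_k\|a_{i_j}\|^2\le\bL^2\|z^k-z^0\|^2$. For $j\ne l$, the term $\E_k\langle a_{i_j},a_{i_l}\rangle$ is $0$ with replacement and $-\sum_i\|a_i\|^2/(N(N-1))\le0$ without. Expanding the square gives the bound.
\end{proof}

\section{Controlling the Error of the Implicit Update}\label{sec:inexact}

Put $d^k:=z^{k+1}-z^k$. We compare the direction used in \eqref{eq:alg} with the full gradient at the new point, defining $e^k$ by
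\begin{equation}\label{eq:split}
\xi+v=F(z^{k+1})+\eta^k+e^k.
\end{equation}

\begin{lem}\label{lem:err}
Under \textup{(A1)}, $\|e^k\|\le\bL\,(2\|d^k\|+\varepsilon_k)$.
\end{lem}

\begin{proof}
We have $e^k=[\xi-F_{\cS_k}(z^k)]+[F(z^k)-F(z^{k+1})]$. By \eqref{eq:stop}, all the points $(x^k,\hat y_j)$ and $(\hat x_j,y^{k+1})$ lie within $\|d^k\|+\varepsilon_k$ of $z^k$. So the first bracket has norm at most $\bL(\|d^k\|+\varepsilon_k)$. The second has norm at most $\bL\|d^k\|$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

We keep the tolerance rule and the multiplier error bound of \cite[(5.1) and Assumption~5.1]{ZWD}. The natural residual in $y$ is
\[
R(w):=y-\prox_\psi\bigl(y-F^y(z)+B^\top\lambda\bigr).
\]

\begin{assump}\label{ass:run}
There are a sequence $\delta_s\to0$ and a constant $\kappa>0$ such that, almost surely, for every outer iteration $s$ and all $0\le k<m$,
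\[
\varepsilon_k\le\delta_s\|R(\tilde w^s)\|
\qquad\text{and}\qquad
\|\lambda^k-\lambda^*\|\le\kappa\|Ax^k+By^k+c\|.
\]
\end{assump}

The analogous tolerance rule in $x$ and the upper bound on $\delta_s$ required in \cite{ZWD} are not needed. Set
\[
C:=2+\bL+\|B\|,\qquad K:=1+\kappa^2\|B\|^2.
\]
The map $R$ is $C$-Lipschitz, and $R(w^*)=0$ because $y^*$ maximizes $L(x^*,\cdot,\lambda^*)$. Together with Lemma~\ref{lem:saddle}(i), this gives
\begin{equation}\label{eq:two}
\varepsilon_k\le C\delta_s\|w^0-w^*\|,\qquad
\|w^k-w^*\|^2\le K\|z^k-z^*\|^2.
\end{equation}
The second bound holds at every point produced by \eqref{eq:alg}, since such points have $x\in\dom\varphi$. This includes $w^m$, which starts the next outer iteration.

For a parameter $\theta\in(0,1)$, define
\begin{equation}\label{eq:rho}
\rho:=\frac{2\alpha\mu-\alpha^2(\|B\|^2+5\bL^2/\theta)}{K},\qquad
\sigma:=\frac{2\alpha^2\bL^2}{(1-\theta)b}.
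\end{equation}

\begin{prop}\label{prop:step}
Let Assumptions~\ref{ass:basic} and~\ref{ass:run} hold, and let $\rho>0$. Fix $s$ and write $W_k:=\E\|w^k-w^*\|^2$. Then, for $0\le k<m$,
\begin{equation}\label{eq:step}
(1+\rho)W_{k+1}+\frac{1-\theta}2\,\E\|d^k\|^2
\le W_k+\sigma\,\E\|z^k-z^0\|^2+C^2\delta_s^2W_0.
\end{equation}
\end{prop}

\begin{proof}
Write $u:=z^{k+1}-z^*$ and $\ell:=\lambda^k-\lambda^*$, and drop the index from $d^k,\eta^k,e^k$. By \eqref{eq:prox}, \eqref{eq:alg} and \eqref{eq:split}, Lemma~\ref{lem:saddle}(ii) applies at $z^{k+1}$ to
\[
t=-d/\alpha-\eta-e-(A^\top\ell,-B^\top\ell).
\]
Since $Au^x=0$ by Lemma~\ref{lem:saddle}(i), we obtain
\begin{equation}\label{eq:mono}
2\alpha\mu\|u\|^2\le-2\langle d,u\rangle+2\alpha\langle\ell,Bu^y\rangle-2\alpha\langle\eta+e,u\rangle.
\end{equation}
Next, $z^k-z^*=u-d$ and $\lambda^{k+1}-\lambda^*=\ell-\alpha Bu^y$. Squaring these relations gives
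\begin{align*}
-2\langle d,u\rangle&=\|z^k-z^*\|^2-\|u\|^2-\|d\|^2,\\
2\alpha\langle\ell,Bu^y\rangle&=\|\ell\|^2-\|\lambda^{k+1}-\lambda^*\|^2+\alpha^2\|Bu^y\|^2.
\end{align*}
Substitute both identities into \eqref{eq:mono} and apply Lemma~\ref{lem:err}:
\begin{align*}
&\|w^{k+1}-w^*\|^2+\|d\|^2+(2\alpha\mu-\alpha^2\|B\|^2)\|u\|^2\\
&\quad\le\|w^k-w^*\|^2-2\alpha\langle\eta,z^k-z^*\rangle
+2\alpha\|\eta\|\|d\|+2\alpha\bL(2\|d\|+\varepsilon_k)\|u\|.
\end{align*}
By Young's inequality and $\theta<1$,
\begin{align*}
2\alpha\|\eta\|\|d\|&\le\frac{1-\theta}2\|d\|^2+\frac{2\alpha^2}{1-\theta}\|\eta\|^2,\\
2\alpha\bL(2\|d\|+\varepsilon_k)\|u\|&\le\theta\|d\|^2+\varepsilon_k^2+\frac{5\alpha^2\bL^2}{\theta}\|u\|^2.
\end{align*}
Now take expectations. As $z^k$ is determined before $\cS_k$ is drawn, Lemma~\ref{lem:var} gives $\E\langle\eta,z^k-z^*\rangle=0$ and
\[
W_{k+1}+K\rho\,\E\|u\|^2+\frac{1-\theta}2\,\E\|d\|^2
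\le W_k+\sigma\,\E\|z^k-z^0\|^2+\E\varepsilon_k^2.
\]
The two bounds in \eqref{eq:two} turn this into \eqref{eq:step}.
\end{proof}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:basic} and~\ref{ass:run} hold. Suppose that, for some $\theta\in(0,1)$,
\begin{equation}\label{eq:newstep}
2\alpha\gamma\bL\le1-\theta\qquad\text{and}\qquad
\alpha<\frac{2\mu}{\|B\|^2+5\bL^2/\theta}.
\end{equation}
Then $\rho>0$, and for every $s\ge0$,
\begin{equation}\label{eq:main}
\E\|\tilde w^{s+1}-w^*\|^2\le\frac{1+mC^2\delta_s^2}{1+\rho}\,\E\|\tilde w^s-w^*\|^2.
\end{equation}
Thus $(\tilde x^s,\tilde y^s,\tilde\lambda^s)$ converges q-linearly in expectation to $(x^*,y^*,\lambda^*)$, and each of its components converges r-linearly.
\end{thm}

\begin{proof}
By the Cauchy--Schwarz inequality, $\|z^k-z^0\|^2\le k\sum_{j<m}\|d^j\|^2$. Hence
\begin{equation}\label{eq:sum}
\sigma\sum_{k<m}\|z^k-z^0\|^2\le\sigma b\gamma^2\sum_{k<m}\|d^k\|^2\le\frac{1-\theta}2\sum_{k<m}\|d^k\|^2,
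\end{equation}
where the last step uses the first condition in \eqref{eq:newstep}. Summing \eqref{eq:step} over $k<m$ therefore gives $W_m+\rho\sum_{k=1}^mW_k\le(1+mC^2\delta_s^2)W_0$, which implies \eqref{eq:main}. The factor in \eqref{eq:main} tends to $1/(1+\rho)<1$, so the errors decay geometrically.
\end{proof}

\begin{rem}
Condition \eqref{eq:oldstep} already implies the first condition in \eqref{eq:newstep} for some $\theta\in(0,1)$. Indeed, if $\bL_x\ge\bL_y$, say, then $2\bL\le2\bL_x+\bL_y$, so $2\alpha\gamma\bL<1$. Only the second condition is new. Up to terms of order $\alpha^2$, the limiting factor in \eqref{eq:main} is that of \eqref{eq:claim} with $\mu/K$ in place of $\mu$.
\end{rem}

Iterating \eqref{eq:step} instead of summing it recovers the original conclusion.

\begin{thm}\label{thm:long}
Let Assumptions~\ref{ass:basic} and~\ref{ass:run} hold, and suppose that
\[
\alpha\le\min\Bigl\{\frac{\mu}{\|B\|^2+10\bL^2},\ \frac{b\mu}{40K^2\bL^2},\ \frac1{2\mu}\Bigr\},
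\qquad m\ge\frac{2K\log(4K)}{\alpha\mu}.
\]
Then, for every $s\ge1$,
\begin{equation}\label{eq:long}
\E\|\tilde z^{s+1}-z^*\|^2\le\Bigl(\frac12+\frac{5K^2C^2}{4\alpha\mu}\,\delta_s^2\Bigr)\E\|\tilde z^s-z^*\|^2.
\end{equation}
In particular \eqref{eq:claim} holds, and $\tilde\lambda^s$ converges r-linearly in expectation to $\lambda^*$.
\end{thm}

\begin{proof}
Take $\theta=\frac12$ and $\rho_0:=\alpha\mu/K$. The three bounds on $\alpha$ give, in order, $\rho\ge\rho_0$, $2\sigma\le\rho_0/(5K)$ and $\rho_0\le\frac12$. Since $\E\|z^k-z^0\|^2\le2W_k+2W_0$ and $K\ge1$, inequality \eqref{eq:step} yields
\[
(1+\rho_0)W_{k+1}\le\Bigl(1+\frac{\rho_0}5\Bigr)W_k+\Bigl(\frac{\rho_0}{5K}+C^2\delta_s^2\Bigr)W_0.
\]
We have $(1+\rho_0/5)/(1+\rho_0)\le1-\rho_0/2$. Iterating and summing the geometric series, we get
\[
W_m\le\Bigl(e^{-m\rho_0/2}+\frac1{4K}+\frac{5C^2\delta_s^2}{4\rho_0}\Bigr)W_0
\le\Bigl(\frac1{2K}+\frac{5C^2\delta_s^2}{4\rho_0}\Bigr)W_0.
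\]
So $\E\|\tilde w^s-w^*\|^2$ decays geometrically, and with it $\E\|\tilde\lambda^s-\lambda^*\|^2$. For $s\ge1$, \eqref{eq:two} gives $W_0\le K\,\E\|\tilde z^s-z^*\|^2$, which proves \eqref{eq:long}. Finally, $\frac12\le1/(1+2\alpha\mu)$.
\end{proof}

As in \cite{ZWD}, the constant $\kappa$ is a property of the run. The conditions of Theorem~\ref{thm:long} can be checked in advance only if a bound on $\kappa$ is known, whereas \eqref{eq:newstep} does not involve $\kappa$.

\begin{rem}\label{rem:coupled}
Suppose that, in place of (A2), $z^*$ is only feasible and a saddle point of $L(\cdot,\cdot,\lambda^*)$. Lemma~\ref{lem:saddle}(ii) still holds. With $G:=[A\ B]$, we have $\lambda^{k+1}-\lambda^*=\ell-\alpha Gu$, and the multiplier term in \eqref{eq:mono} becomes
\[
2\alpha\langle\ell,Gu\rangle-4\alpha\langle\ell,Au^x\rangle.
\]
Assumption~\ref{ass:run} gives $\|\ell\|\le(\kappa+\alpha)\|G\|\|u\|$. Both theorems therefore remain valid with $\|B\|$ replaced by $\|G\|$ and $\mu$ replaced by $\mu-2(\kappa+\alpha)\|A\|\|G\|$, provided this number is positive. Section~\ref{sec:A} shows that some restriction on $A$ is necessary.
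\end{rem}

\section{Counterexamples}\label{sec:examples}

In all the examples, $\varphi=\psi=0$, $c=0$, $w^*=0$, and the $N$ components are identical quadratics. Sampling then has no effect, and $v=0$. The subproblems are solved exactly, which meets every tolerance rule for any $\delta_s$. The conjugate functions in \cite[Assumption~2.2]{ZWD} are quadratics, so that assumption holds. We number the inner steps consecutively, so that $\tilde w^s=w^{sm}$.

\subsection{Divergence under the original hypotheses}\label{sec:div}
Take scalar variables and
\[
g_i(x)=\tfrac12x^2,\quad h_i(y)=\tfrac12y^2,\quad f_i=0,\quad A=0,\quad B=\beta>0.
\]
Then $L=\frac12x^2-\frac12y^2+\beta\lambda y$, and (A2) reads $-\frac12y^2\le0\le\frac12x^2$. All of \cite[Assumption~2.1]{ZWD} holds with $\mu=1$. Taking $1$ as the Lipschitz constant of each of $\nabla g_i,\nabla h_i,\nabla f_i$ gives $\bL_x=\bL_y=2$.

Starting from $x^0=0$, the algorithm keeps $x^k=0$ and reduces to
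\begin{equation}\label{eq:scalar}
(1+\alpha)y^{k+1}=y^k+\alpha\beta\lambda^k,\qquad
\lambda^{k+1}=\lambda^k-\alpha\beta y^{k+1}.
\end{equation}
The characteristic equation of this recursion is
\begin{equation}\label{eq:char}
\bigl((1+\alpha)r-1\bigr)(1-r)=\alpha^2\beta^2r.
\end{equation}
Each real root $r$ gives the solution
\[
(y^k,\lambda^k)=r^k(1,\nu),\qquad \nu:=\frac{\alpha\beta r}{1-r},
\]
which satisfies Assumption~\ref{ass:run} with $\kappa=|\nu|/\beta$.

Now fix \emph{any} $m$, $b$ and $\alpha$ satisfying \eqref{eq:oldstep}. That condition does not involve $\beta$, so we may choose $\alpha^2\beta^2=\frac92+3\alpha$. Then $r=-2$ solves \eqref{eq:char}. Every hypothesis of \cite[Theorem~5.3]{ZWD} holds, and yet
\[
\|\tilde z^{s+1}-z^*\|^2=4^m\|\tilde z^s-z^*\|^2>0\quad\text{for all }s.
\]
The example in the introduction is the case $\alpha=3/16$, $\beta=12$, $\kappa=1/8$.

\begin{rem}
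The proof in \cite{ZWD} uses, just after its display (H.2b), the inequality
\[
L(x^k,y^{k+1},\lambda^k)-L(x^k,y^*,\lambda^k)\le-\tfrac{\mu_y}2\|y^{k+1}-y^*\|^2
\]
and its analogue in $x$, where $\mu_y$ is the modulus in $y$. This would be justified if $y^*$ maximized $L(x^k,\cdot,\lambda^k)$, but $y^*$ is only known to maximize $L(x^*,\cdot,\lambda^*)$. In our example the inequality says that $\lambda^ky^{k+1}\le0$, and it fails at every step.
\end{rem}

\subsection{The contraction factor}
A smaller step alone does not rescue \eqref{eq:claim}. In the same example, fix $\omega_0\in(0,\frac12)$ and $\beta^2=\omega_0(1-\omega_0)$. With $r=1-\alpha\omega$, equation \eqref{eq:char} becomes
\[
\omega(1-\omega-\alpha\omega)=\beta^2(1-\alpha\omega).
\]
At $\alpha=0$ it has the simple root $\omega_0$. For small $\alpha$ it therefore has a real root $\omega=\omega_0+O(\alpha)$. Along the corresponding solution, $\nu=\beta r/\omega$ and $K=1+\nu^2=1/\omega_0+O(\alpha)$. Each outer iteration multiplies both $\|z\|^2$ and $\|w\|^2$ by
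\[
r^{2m}=1-2m\alpha\omega_0+O(\alpha^2)=1-2m\alpha/K+O(\alpha^2).
\]
If $\omega_0<1/m$, this exceeds $1/(1+2\alpha)$ for all small $\alpha$, contradicting \eqref{eq:claim}. For $m=1$ it equals $1/(1+\rho)+O(\alpha^2)$, so the factor in Theorem~\ref{thm:main} is sharp to first order.

Here $K$ is independent of $m$ and stays bounded as $\alpha\to0$. These runs thus also satisfy the hypotheses of Theorem~\ref{thm:long} when $\alpha$ is small and $m$ is large.

\subsection{The step size and the error measure}
Let $m=1$. Suppose that a real $2\times2$ matrix $M$ has nonreal eigenvalues. Then $(\det M)^{-1/2}M$ is similar to a rotation. Its powers therefore lie in a compact set of invertible matrices and tend to the identity along a subsequence. For a vector or matrix $Z$ and any seminorm $|\cdot|$, it follows that
\begin{equation}\label{eq:recur}
|MZ|>|Z|\quad\Longrightarrow\quad|M^{k+1}Z|>|M^kZ|\ \text{ for infinitely many }k.
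\end{equation}
This rules out q-linear convergence in that seminorm.

\subsubsection{The multiplier must be part of the error}
Consider the example of Section~\ref{sec:div} with $y,\lambda\in\R^2$ and $B=\beta I$, where $\beta\ge1$, $\alpha<\frac12$ and $\alpha\beta\le2$. Let $Z^k$ be the matrix with rows $y^k$ and $\lambda^k$. Then \eqref{eq:scalar} reads $Z^{k+1}=MZ^k$. The eigenvalues of $M$ are the roots of \eqref{eq:char}, and they are nonreal because
\[
\sqrt{1+\alpha}-1<\alpha\beta<\sqrt{1+\alpha}+1.
\]
If $Z^0$ is invertible, the rescaled matrices $(\det M)^{-k/2}Z^k$ stay in a compact set of invertible matrices. Hence $\|\lambda^k\|/\|y^k\|$ is bounded, and Assumption~\ref{ass:run} holds.

Take $y^0=(\epsilon,0)$ and $\lambda^0=(0,1)$ with $\epsilon>0$ small. Then $\|y^1\|>\|y^0\|$. By \eqref{eq:recur}, $\tilde z^s$ does not converge q-linearly, however small $\alpha$ is.

\subsubsection{The step must be at most of order $\mu/\|B\|^2$}
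In the same setting, let $\alpha\beta^2>2$. If $y^0=\beta\lambda^0\ne0$, then $y^1=y^0$ and $\lambda^1=(1-\alpha\beta^2)\lambda^0$, so $\|w^1\|>\|w^0\|$. This strict inequality survives a small perturbation that makes $Z^0$ invertible. By \eqref{eq:recur}, $\tilde w^s$ does not converge q-linearly.

\subsubsection{The step must be at most of order $\mu/\bL^2$}
This restriction is needed even without constraints. Take scalar variables and
\[
g_i(x)=\tfrac\mu2x^2,\quad h_i(y)=\tfrac\mu2y^2,\quad f_i(x,y)=xy,\quad A=B=0,\quad\lambda^0=0.
\]
Both of our assumptions hold, with $\bL_x=\bL_y=1+\mu$. Let $\mu$ be small and $12\mu\le\alpha<1/(1+\mu)$, so that \eqref{eq:oldstep} holds. With $a:=1+\alpha\mu<2$, the iteration is
\[
ay^{k+1}=y^k+\alpha x^k,\qquad ax^{k+1}=x^k-\alpha y^{k+1}.
\]
Its matrix has determinant $a^{-2}$ and trace $2/a-\alpha^2/a^2\in(0,2/a)$, so its eigenvalues are nonreal. From $z^0=(0,1)$ we get $\|z^1\|^2=(a^2+\alpha^2)/a^4$. This exceeds $1$, because
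\[
a^4-a^2=a^2(a+1)\alpha\mu<12\alpha\mu\le\alpha^2.
\]
By \eqref{eq:recur}, neither $\tilde z^s$ nor $\tilde w^s$ converges q-linearly.

\subsection{Constraints on the minimizing variable}\label{sec:A}
Take the objective of Section~\ref{sec:div} with $A=1$ and $B=0$. Then (A2) fails, but $w^*=0$ satisfies the weaker saddle point condition of Remark~\ref{rem:coupled}. From $y^0=0$, the iteration is
\[
(1+\alpha)x^{k+1}=x^k-\alpha\lambda^k,\qquad\lambda^{k+1}=\lambda^k-\alpha x^{k+1}.
\]
For every $\alpha>0$, the equation $((1+\alpha)r-1)(r-1)=\alpha^2r$ has a root $r>1$, since its left side is the smaller one at $r=1$ and the larger one for large $r$. The solution $(x^k,\lambda^k)=r^k(1,\alpha r/(1-r))$ satisfies Assumption~\ref{ass:run} and diverges. Without a restriction on $A$, therefore, no choice of step size ensures convergence.

\end{document}
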